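# Optimal Orderings for Sparse Cholesky Approximation of Uniformly Elliptic Gaussian Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sparsity of the Cholesky factor of a spatial precision matrix depends on how the sites are ordered. We determine, up to constant factors, the smallest number of nonzero entries with which any ordering attains accuracy $\varepsilon$. The result holds for every nonstationary conditional autoregression with positive local couplings of comparable strength on $n$ evenly spread sites. In the plane the answer is $n\log\log(1/\varepsilon)$ at every correlation length. In three dimensions it is $n\log(1/\varepsilon)$ for bounded correlation length and $n\log^2(1/\varepsilon)$ for infinite correlation length. Each count is capped by the cost of exact factorization. In higher dimensions we obtain the sharp order when $\varepsilon$ is polynomially small. The optimal ordering conditions on a thin set of knots and applies nested dissection to the other sites. From $T$ replicates of a planar field it gives Kullback–Leibler risk $O(\log\log T/T)$ per site, uniformly in $n$. On regions of side at least $\log T$, no least squares fit with a fixed ordering and zero pattern has a smaller order of risk.

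Key words: Cholesky decomposition; fill-in; Gaussian Markov random fields; nested dissection; nonstationarity; Vecchia approximation

## 1 Introduction

A Gaussian Markov random field (GMRF) can be fitted by ordering the sites and regressing each on its predecessors. The coefficients form the Cholesky factor of the precision matrix, and the fit is efficient when most of them can be set to zero. Zhu and Liu (2007) used this representation, with a distance-weighted penalty, to estimate nonstationary fields from replicates. They observed that the ordering affects the quality of the estimate, and proposed a small-bandwidth ordering built on the Voronoi neighbors of the sites. Their work raises the question of which ordering is best and how sparse the factor can then be.

Counting exact zeros does not answer this question, since a very small coefficient can be dropped at little cost. We therefore prescribe an accuracy $\varepsilon$ and minimize the number of nonzeros over all orderings, zero patterns and coefficient values. We assume that the sites are evenly spread, that interactions have bounded range, and that the precision matrix is bounded above and dominates a multiple of the graph Laplacian. The lower bound also assumes positive couplings, and it holds for each such field individually.

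Table 1 shows the result at polynomially small $\varepsilon$. In dimensions two and three our bounds match for every $\varepsilon\le 1/e$.

| Nonzeros per site | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|
| Exact factor | $\log n$ | $n^{1/3}$ | $n^{1/2}$ | $n^{1-2/d}$ |
| Bounded correlation length | $\log\log n$ | $\log n$ | $\log^2 n$ | $\log^{d-2}n$ |
| Infinite correlation length | $\log\log n$ | $\log^2 n$ | $\log^5 n$ | $n^{1-4/d}\log^4 n$ |

Table 1: Order of the minimum over all orderings, under conditions (D), (A) and (B) of Section 2. The last two rows use $\varepsilon=n^{-a}$ for a sufficiently large constant $a$.

The first row is the classical theory of nested dissection (George, 1973; Hoffman et al., 1973; Lipton et al., 1979). Approximate factors go back in statistics to Vecchia (1988), and Guinness (2018) showed empirically how much the ordering matters. The closest upper bound is that of Schäfer et al. (2021). Using a coarse-to-fine ordering, they obtain total Kullback–Leibler error $\varepsilon$ with $O(n\log^d(n/\varepsilon))$ nonzeros. Their theorem concerns point samples of continuum fields governed by elliptic operators of order greater than $d$, a different class from ours. For the simplest planar lattice field, we show that a dyadic coarse-to-fine ordering does need order $\log^2(1/\varepsilon)$ entries per site on large grids.

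Kyng et al. (2016) proved that diagonally dominant matrices have factors of linear size at constant accuracy, in an ordering that depends on the matrix. Hierarchical low-rank factorizations (Ho and Ying, 2016) use transformations beyond a permutation of the sites. Estimation of such triangular factors from replicates is studied by Chen and Sanz-Alonso (2024) and Derrickson et al. (2026). We know of no earlier matching bounds, over all orderings, on the dependence on accuracy for the fields considered here.

Our upper bound combines two ways of blocking dependence. A complete wall of conditioned sites blocks it exactly. A thin cloud of conditioned sites damps it exponentially, as small obstacles do for Brownian motion (Rauch and Taylor, 1975). Placing the cloud first makes the large walls cheap. For the lower bound, we show that no arrangement of too few sites to form a wall damps much better than such a cloud. This estimate uses the logarithmic test function of Moser (1961); see Delmotte (1997) for graphs. We turn it into a bound on fill-in by a weighted form of the bramble argument of Seymour and Thomas (1993). Related notions based on short paths are studied by Bousquet et al. (2025) and Micek and Ueckerdt (2026).

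Section 2 describes the model. Section 3 gives the ordering, and Section 4 shows that it is optimal. Section 5 treats estimation from replicates, and Section 6 discusses limitations. The proofs are in the Appendix.

## 2 Methodology

Fix integers $d\ge2$ and $\kappa\ge2$. The constants $c,C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $d$ and $\kappa$.

Divide $(0,N]^d$, for an integer $N\ge2$, into unit cells indexed by $\{1,\dots,N\}^d$. Let $V$ be a set of $n$ sites in this region. We write $|x-y|$ for the maximum-norm distance between the indices of the cells of $x$ and $y$. The sites carry a neighborhood graph with unweighted Laplacian $L$, and we assume the following throughout.

**(D)** Each cell contains between $1$ and $\kappa$ sites. Neighbors are at distance at most $\kappa$, and sites at distance at most $1$ are joined by a path of at most $\kappa$ edges.

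For suitable $\kappa$, this covers regular grids and the Voronoi neighborhood graph, taken within the region, of any design that satisfies the first sentence. We choose one *representative* site in each cell.

Let $Z\sim N(0,\Sigma)$ have positive definite precision matrix $Q=\Sigma^{-1}$. For a correlation length $\xi\in[1,\infty]$, consider two conditions.

**(A)** $Q_{xy}=0$ when $|x-y|>\kappa$, and $\kappa^{-1}(L+\xi^{-2}I)\preceq Q\preceq\kappa I$.

**(B)** $Q_{xy}\le0$ for $x\ne y$, and $Q_{xy}\le-1/\kappa$ for neighbors. Also $\sum_yQ_{xy}\le\kappa\xi^{-2}$ for every $x$ farther than $\kappa$ from the boundary cells.

Condition (A) is what we call uniform ellipticity. It allows signed couplings, varying neighborhoods and arbitrarily rough coefficients. Both conditions hold for the conditional autoregression
$$f'Qf=\sum_{x\sim y}c_{xy}(f_x-f_y)^2+\xi^{-2}\sum_xm_xf_x^2$$
when the $c_{xy}$ and $m_x$ are bounded above and below by positive constants. They hold with $\xi=\infty$ for the corresponding intrinsic field with zero boundary values.

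Given an ordering, let $G^v$ be the inverse of the submatrix of $Q$ on $v$ and all later sites. The regression of $Z_v$ on its predecessors $u$ has coefficients and residual variance
$$b_{vu}=-\sum_yG^v(v,y)Q_{yu},\qquad d_v=G^v(v,v)\ge1/\kappa .\tag{1}$$
With $B=(b_{vu})$ and $D=\operatorname{diag}(d_v)$ we have $Q=(I-B)'D^{-1}(I-B)$.

A *triangular model* consists of an ordering, a strictly lower triangular matrix $\tilde B$ and a positive diagonal matrix $\tilde D$. Its precision matrix is $\tilde Q=(I-\tilde B)'\tilde D^{-1}(I-\tilde B)$, and its *size* is the number of nonzeros of $I-\tilde B$. Twice its Kullback–Leibler divergence from the truth is
$$KL(\tilde Q)=\operatorname{tr}(\tilde Q\Sigma)-\log\det(\tilde Q\Sigma)-n .$$
This is the entropy criterion of Zhu and Liu (2007) with its arguments exchanged. Writing $\delta_v=\operatorname{Var}\{\sum_u(\tilde b_{vu}-b_{vu})Z_u\}$, we have
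$$KL(\tilde Q)=\sum_v\Big\{\frac{d_v+\delta_v}{\tilde d_v}+\log\frac{\tilde d_v}{d_v}-1\Big\}\ge\sum_v\log\Big(1+\frac{\delta_v}{d_v}\Big).\tag{2}$$

For $0<\varepsilon\le1/e$, put
$$\rho=\log(1/\varepsilon),\qquad M=\min(N,\rho\xi),\qquad\Psi=\sum_{R\le M}R^{d-4}\min(R,\rho^2)^2 .$$
Here and below, $R$ and $\ell$ range over $1,2,4,\dots$. In particular,
$$\Psi\asymp1+\log\min(N,\rho)\quad(d=2),\qquad\Psi\asymp\min(N,\rho\xi,\rho^2)\quad(d=3).$$
For $d\le3$, every $\varepsilon\le1/e$ is called *admissible*. For $d\ge4$ we also require $\varepsilon\le\min(N,\xi)^{-a}$, where $a=a(d,\kappa)\ge1$ is a sufficiently large constant.

## 3 Ordering

Let $K_\ell$ be the set of representatives of the cells whose indices are all congruent to $1$ modulo $\ell$. These sets decrease with $\ell$, and $K_\ell$ is a single site for $\ell\ge N$. Conditioning on $K_\ell$ reduces the correlation length to at most a multiple of
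$$\omega(\ell)=\ell\sqrt{1+\log\ell}\quad(d=2),\qquad\omega(\ell)=\ell^{d/2}\quad(d\ge3).$$

**Lemma 1** *Assume (A). Let $\eta=\xi<\infty$, or let $\eta=\omega(\ell)$ where all of $K_\ell$ precedes $v$. Then $|b_{vu}|\lesssim\eta^2\exp(-c|u-v|/\eta)$ for every predecessor $u$ of $v$.*

For a site $v$ in cell $(z_1,\dots,z_d)$, let $R(v)$ be the largest power of two that divides at least one of the numbers $\lceil z_i/\kappa\rceil$. The sites with $R(v)\ge R$ form walls of thickness $\kappa$ and spacing $\kappa R$.

**The Ordering Algorithm:**

1. If $M\le\rho^2$, use no knots. Otherwise let $\ell_0$ be the largest power of two with $\ell_0^d\le\rho^2$, and take $K_{\ell_0}$ as the *knots*. List them first, so that each $K_\ell$ with $\ell\ge\ell_0$ is an initial segment.

2. List the other sites in decreasing order of $R(v)$, breaking ties arbitrarily.

3. If there are no knots, put $\eta_v=\xi$. Otherwise, for each $v$ after the first, let $\ell\ge\ell_0$ be smallest such that all of $K_\ell$ precedes $v$. Put $\eta_v=\min\{\xi,\omega(\ell)\}$, and call a nearest site of $K_\ell$ the *anchor* $a_v$.

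4. Put $r_v=C_0\eta_v(\rho+\log\eta_v)$, with $C_0=C_0(d,\kappa)$ large. The *parents* of a knot are its predecessors within distance $r_v$. The parents of any other site are its predecessors within distance $\min\{r_v,2\kappa R(v)\}$. An anchor is always a parent.

The algorithm does not use the entries of $Q$.

**Theorem 1** *For admissible $\varepsilon$, the algorithm assigns at most $Cn\Psi$ parents in total. For every $Q$ satisfying (A), there is a triangular model with this ordering, with $\tilde b_{vu}=0$ unless $u$ is a parent of $v$, such that*
$$(1-\varepsilon)Q\preceq\tilde Q\preceq(1+\varepsilon)Q .\tag{3}$$

Inequality (3) implies $KL(\tilde Q)\le n\varepsilon^2$, and it bounds the entropy criterion of Zhu and Liu by $Cn\varepsilon^2$. Condition (A) for any $\xi$ implies (A) for $\xi=\infty$. In the plane one can therefore use $\xi=\infty$ without changing the order of the size, so the correlation length need not be known.

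## 4 Optimality

The lower bound holds under a weaker requirement than (3), namely small average error per site.

**Theorem 2** *Let $Q$ satisfy (A) and (B), and let $\varepsilon$ be admissible. Every triangular model with $KL(\tilde Q)\le n\varepsilon$, in any ordering, has size at least $cn\Psi$.*

For each such field, the smallest possible size is thus of order $n\Psi$ under either notion of accuracy. Letting $\varepsilon\to0$ recovers the classical orders for exact factorization.

The proof rests on two lemmas, both under (A) and (B). Let $\Lambda$ be a cube of $R^d$ cells, and let $\Lambda^+$ be the set of sites within distance $C_1R$ of it, for a large constant $C_1$. Suppose that $\Lambda^+$ is farther than $\kappa$ from the boundary cells. For $U\subset\Lambda^+$, let $G_U$ be the inverse of the submatrix of $Q$ on $\Lambda^+\setminus U$, extended by zero. This is the covariance of the field given its values on $U$ and outside $\Lambda^+$. Let $k$ be an integer with $1\le k\le c_0R^{d-1}$, for a small constant $c_0$, and put
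$$J=\log(2R)+R/\xi+\sqrt{kR^{2-d}} .$$

**Lemma 2** *If $O\subset\Lambda^+$ and $|O|\le k$, then $G_O(x,y)\ge e^{-CJ}$ for at least nine tenths of the ordered pairs of representatives $x,y$ in $\Lambda$.*

**Lemma 3** *For every ordering there are $k$ sites in $\Lambda^+$ such that $b_{vu}\ge e^{-CJ}$ whenever $u$ and $v$ are among them and $u$ precedes $v$.*

The square root in $J$ explains the exponent in three dimensions. When $\xi=\infty$, conditioning on $c_0R^2$ sites reduces typical covariances only to $e^{-C\sqrt R}$. Dense blocks of order $R^2$ therefore persist up to $R\asymp\rho^2$, at a cost of $R$ entries per site. An argument based on a single path would give $e^{-CR}$ and would stop at $R\asymp\rho$.

Neither ingredient of the algorithm is sufficient alone, and banded orderings are much further from optimal.

**Proposition 1** *On the $N\times N$ grid let $Q=4I-A$, where $A$ is the four-neighbor adjacency matrix. For $\varepsilon\le1/e$, a triangular model with $KL(\tilde Q)\le n\varepsilon$ has size at least*

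1. *$cn\min(N,\varepsilon^{-c})$ if it orders by rows or by diagonals, which are the default and natural orderings of Zhu and Liu (2007);*
2. *$cn\min(\log N,\rho)$ if it uses nested dissection alone, as in Step 2;*
3. *$cn\min(N,\rho)^2$ if it orders all sites from coarse to fine, as in Step 1 with $\ell_0=1$.*

## 5 Risk Properties

Suppose that $T$ independent copies of $Z$ are observed. Given an ordering and parent sets, let $\hat Q$ be the maximum likelihood estimator in that triangular model. It regresses each site on its parents by least squares, and estimates the residual variance by the residual sum of squares divided by $T$. This is the estimator of Zhu and Liu (2007) with zero penalty on the parents and infinite penalty elsewhere. We count its risk as infinite when it is undefined.

**Theorem 3** *Let $d\in\{2,3\}$ and $T\ge T_0(d,\kappa)$, and let $\Psi_T$ be the value of $\Psi$ at $\varepsilon=1/T$.*

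1. *There are an ordering and parent sets, depending only on the sites, $T$, $\xi$ and $\kappa$, such that $E\,KL(\hat Q)\lesssim n\Psi_T/T$ for every $Q$ satisfying (A).*
2. *If $Q$ satisfies (A) and (B), then $E\,KL(\hat Q)\gtrsim n\Psi_T/T$ for every nonrandom choice of ordering and parent sets, even one made with knowledge of $Q$.*

No relation between $n$ and $T$ is required. In the plane, the best risk per site is of order $\log\log T/T$ once $N\ge\log T$. In three dimensions it is of order $\min(\xi,\log T)\log T/T$ once $N\ge\log^2T$.

## 6 Discussion

The results support the proposal of Zhu and Liu (2007) that locations should determine both the ordering and the penalty. For the fields in Theorem 2, knowing the entries of $Q$ improves the size by at most a constant factor over knowing the locations, $\kappa$ and $\xi$. Bandwidth, however, is the wrong quantity to minimize, and the appropriate radius for a site depends on its place in the ordering.

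The results have limits. Our constants are not optimized, and we make no claim about performance on small grids. The lower bound uses positivity to exclude cancellation. Strongly clustered designs, unbounded contrast in the couplings, and higher-order intrinsic fields such as thin-plate models fall outside (D) and (A). For $d\ge4$ the sharp order at inadmissible $\varepsilon$ remains open. Finally, Theorem 3 is not a minimax lower bound over all estimators. It measures the price of fitting a triangular factor by least squares.

## Appendix

**Paths.** By (D), any two sites $x,y$ are joined by a self-avoiding path $\gamma_{xy}$ that stays within a bounded distance of the segment between them. Its length is $\lesssim1+|x-y|$. If $x$ lies in a cube of $R^d$ cells, for any integer $R\ge1$, and $y$ is a uniformly chosen representative in that cube, then
$$P(z\in\gamma_{xy})\lesssim(1+|z-x|)^{1-d}\quad\text{for every site }z.\tag{4}$$
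Indeed, put $t=1+|z-x|$. The event is empty unless $t\lesssim R$, and it confines $y$ to a tube of length $CR$ and radius $CR/t$.

Under (A), the Cauchy–Schwarz inequality along $\gamma_{uv}$ gives
$$\operatorname{Var}(Z_v-Z_u)=\sup_f\frac{(f_v-f_u)^2}{f'Qf}\lesssim1+|u-v|.\tag{5}$$
This bounds $d_v$ whenever $u$ precedes $v$. Also $\Sigma\succeq I/\kappa$, so $\tilde b_{vu}=0$ implies $\delta_v\ge b_{vu}^2/\kappa$. A row $v$ that omits a predecessor $u$ therefore contributes to (2) at least
$$\log\{1+c\,b_{vu}^2/(1+|u-v|)\}.\tag{6}$$

**Proof of Lemma 1:** Suppose that $f$ vanishes on $K_\ell$. Each site $x$ lies in a cube of side $\min(\ell,N)$ that also contains a site of $K_\ell$. Let $\bar f$ be the mean of $f$ over the representatives in this cube. Let $\mathcal E_x$ be the sum of $(f_z-f_w)^2$ over the edges within distance $C\ell$ of $x$. By (4) and the Cauchy–Schwarz inequality, every site $x'$ of the cube satisfies
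$$(f_{x'}-\bar f)^2\lesssim\mathcal E_x\sum_{1\le t\le C\ell}t^{d-1}t^{2-2d}\lesssim\ell^{-d}\omega(\ell)^2\mathcal E_x .$$
Applying this to $x$ and to the site of $K_\ell$ gives the same bound for $f_x^2$. Each edge occurs in $\lesssim\ell^d$ of the sums $\mathcal E_x$, so $\|f\|^2\lesssim\omega(\ell)^2f'Lf$.

In both cases of the lemma, the matrix inverted in (1) thus has spectrum in $[c\eta^{-2},\kappa]$. On this interval, $1/s$ can be approximated uniformly by a polynomial of degree $j$ with error $C\eta^2e^{-cj/\eta}$. This is the Chebyshev estimate used by Demko et al. (1984). A polynomial of degree $j$ in the matrix has no entries beyond distance $j\kappa$. Hence $|G^v(v,y)|\lesssim\eta^2e^{-c|v-y|/\eta}$, and (1) gives the result. ∎

**Proof of Theorem 1:** *Accuracy.* A site $v$ that is not a knot is preceded by all walls of spacing $2\kappa R(v)$. No nonzero entry of $Q$ crosses such a wall. By (1), $b_{vu}=0$ when $|u-v|>2\kappa R(v)$.

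Take $\tilde D=D$. Obtain $\tilde B$ from $B$ by deleting the coefficients with $|u-v|>r_v$. When $\eta_v<\xi$, add their sum to the coefficient of the anchor. This preserves the row sum, in the spirit of modified incomplete factorization (Gustafsson, 1978). The resulting matrix has the required pattern, and
$$\{(B-\tilde B)f\}_v=\sum_{|u-v|>r_v}b_{vu}(f_u-f_v^*),$$
where $f_v^*=f_{a_v}$ if $\eta_v<\xi$ and $f_v^*=0$ otherwise. Rows with $r_v=\infty$ are unchanged.

Put $e(x)=\xi^{-2}f_x^2+\sum_{y\sim x}(f_x-f_y)^2$, so that $\sum_xe(x)\lesssim f'Qf$. If $t=|u-v|>r_v$, then
$$(f_u-f_v^*)^2\lesssim t^2\sum_{|x-v|\le Ct}e(x).$$
When $\eta_v<\xi$, this follows by summing along a path from $u$ to the anchor, since $|a_v-v|\le\eta_v\le t$. Otherwise it follows from $\xi\le t$.

Write $s=t/\eta_v$, so that $s\ge C_0(\rho+\log\eta_v)$. Lemma 1 gives
$$t^{2d+2}|b_{vu}|\lesssim\eta_v^{2d+4}s^{2d+2}e^{-cs}\lesssim\eta_v^{2d+4}e^{-cs/2}.$$
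Since $\rho\ge1$, for any fixed $c'>0$ we can choose $C_0$ so that $|b_{vu}|\le c'\varepsilon t^{-2d-2}$. There are $\lesssim t^{d-1}$ sites at distance $t$ from $v$, and each $x$ is within $Ct$ of $\lesssim t^d$ sites. Minkowski's inequality yields
$$\|(B-\tilde B)f\|\lesssim c'\varepsilon\sum_{t\ge1}t^{d-1}\,t^{-2d-2}\,t\,t^{d/2}\,(f'Qf)^{1/2}\lesssim c'\varepsilon(f'Qf)^{1/2}.$$
As $d_v\ge1/\kappa$, a small $c'$ gives
$$\|D^{-1/2}(B-\tilde B)f\|\le(\varepsilon/3)\,\|D^{-1/2}(I-B)f\| ,$$
which implies (3).

*Size without knots.* There are $\lesssim n/R$ sites with $R(v)=R$. The predecessors of such a site, other than knots, lie on walls of spacing $\kappa R$. For $1\le t\lesssim R$, there are $\lesssim t^{d-1}$ of them within distance $t$.

Suppose that $M\le\rho^2$. If $\xi\le\rho$ then $r_v\lesssim\rho\xi$, and if $\xi>\rho$ then $M=N$. In either case $\min(r_v,N)\lesssim M$. The average number of parents is therefore at most a constant times
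$$\sum_RR^{-1}\min(R,M)^{d-1}\lesssim\sum_{R\le M}R^{d-2}=\Psi .$$

*Size with knots.* Now let $M>\rho^2$, so that $\ell_0^d\asymp\rho^2$. Sites other than knots have $r_v\lesssim\bar r$, where $\bar r=\rho^2$ for $d\ge3$ and $\bar r=\rho^2\sqrt{1+\log\rho}$ for $d=2$. A ball of radius $t$ contains $\lesssim1+t^d/\rho^2$ knots. These sites thus contribute to the average at most a constant times
$$\sum_RR^{-1}\{\min(R,\bar r)^{d-1}+\rho^{-2}\min(R,\bar r)^d\}\lesssim\sum_{R\le\bar r}R^{d-2}+\rho^{-2}\bar r^{\,d-1}\lesssim\Psi .$$

For $\ell_0\le\ell<N$, the set $K_\ell\setminus K_{2\ell}$ has $\lesssim n\ell^{-d}$ elements. They share a radius $r_\ell$, and all their predecessors lie in $K_\ell$. Up to a constant factor, the knots contribute
$$1+\sum_{\ell_0\le\ell<N}\ell^{-2d}\min(r_\ell,N)^d .\tag{7}$$
For $d=2$, this is $\lesssim1+\sum_{\ell\ge\ell_0}\ell^{-2}(1+\log\ell)(\rho+\log\ell)^2\lesssim1+\log\rho$. For $d=3$, it is $\lesssim1+\sum_{\ell\ge\ell_0}\ell^{-3/2}(\rho+\log\ell)^3\lesssim\rho^2$. Both are $\lesssim\Psi$.

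For $d\ge4$, admissibility gives $\log\eta_v\lesssim\rho$. Hence $\min(r_\ell,N)\lesssim\min(M,R_\ell)$, where $R_\ell=\rho\ell^{d/2}$. The numbers $R_\ell$ increase geometrically from a value of order $\rho^2$. So (7) is
$$\lesssim1+\rho^4\sum_{\ell\ge\ell_0}R_\ell^{-4}\min(M,R_\ell)^d\lesssim\Psi .\qquad∎$$

**Conditional covariances.** Assume (A) and (B). Every principal submatrix of $Q$ equals $\kappa(I-P)$, where $P$ has nonnegative entries and spectrum in $[0,1)$. Its inverse $\kappa^{-1}\sum_jP^j$ is a sum of nonnegative weights of walks. It follows that $G_U\ge0$, that $G_U$ decreases entrywise as $U$ grows, and that $G_U(x,x)\ge1/\kappa$ for $x\in\Lambda^+\setminus U$. Every site of $\Lambda^+$ is within $CR$ of a site outside it. By (5), all entries of $G_U$ are at most $m=CR$.

For $y\in\Lambda^+\setminus U$, the Schur complement formula and $G_{U\cup\{y\}}\ge0$ give
$$G_U(x,z)\ge G_U(x,y)G_U(y,z)/m .\tag{8}$$
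For $u\in U$, put $H_U(x,u)=\sum_zG_U(x,z)|Q_{zu}|$. Block inversion shows that, for $O\subset U$ and $x\in\Lambda^+\setminus U$,
$$G_O(x,y)=G_U(x,y)+\sum_{u\in U\setminus O}H_U(x,u)G_O(u,y).\tag{9}$$

**Proof of Lemma 2:** Choose representatives $x,y$ in $\Lambda$ independently and uniformly. Averaging (4) over $x$ shows that $\gamma_{xy}$ contains a given site with probability $\lesssim R^{1-d}$. For small $c_0$, the path therefore avoids $O$ with probability at least $19/20$.

Fix $x\notin O$, and put $h=G_O(x,\cdot)$ and $W=\{z:h_z>0\}$. Write $c_{zw}=-Q_{zw}$ for $z\ne w$, and $\mu_z=\sum_wQ_{zw}$. For $z\in W$,
$$0\le(Qh)_z=\mu_zh_z+\sum_{w\ne z}c_{zw}(h_z-h_w).\tag{10}$$
The path stays within $C'R$ of $x$, where $C'$ depends only on $d$ and $\kappa$. For a power of two $r\le2C'R$, let $\phi$ be a cutoff that equals $1$ within distance $r$ of $x$, vanishes beyond $2r$, and is linear in the distance between. Multiply (10) by $\phi_z^2/h_z$ and sum over $W$. A pair $z,w\in W$, labeled so that $t=h_w/h_z\ge1$, contributes $c_{zw}$ times
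$$-\frac{t-1}{t}(t\phi_z^2-\phi_w^2)\le-\tfrac12\phi_z^2(\log t)^2+2(\phi_z-\phi_w)^2 .$$
For $t>1$, this inequality follows from $(t-1)^2/t\ge(\log t)^2$ and
$$\phi_w^2\le\frac{t+1}{2}\phi_z^2+\frac{t+1}{t-1}(\phi_z-\phi_w)^2 .$$

If $z\in W$, $w\notin W$ and $c_{zw}>0$, then $w\in O$ or $w\notin\Lambda^+$. For large $C_1$, the second possibility forces $\phi_z=0$. Let $k_x(r)$ be the number of sites of $O$ within $2r+\kappa$ of $x$. Using (B), we obtain
$$\sum(\log h_z-\log h_w)^2\lesssim r^{d-2}+r^d\xi^{-2}+k_x(r),\tag{11}$$
where the sum is over the edges with both ends in $W$ and within distance $r$ of $x$.

If $\gamma_{xy}$ avoids $O$, it lies in $W$. In that case let $Y$ be the sum of $|\log h_z-\log h_w|$ over its edges, and otherwise put $Y=0$. Group the edges by their distance from $x$, in dyadic ranges. By (4), (11) and the Cauchy–Schwarz inequality,
$$E(Y\mid x)\lesssim\sum_rr^{1-d}\,r^{d/2}\{r^{d-2}+r^d\xi^{-2}+k_x(r)\}^{1/2}.$$
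Since $Ek_x(r)\lesssim k(r/R)^d$, Jensen's inequality gives
$$EY\lesssim\sum_r\big(1+r/\xi+r\sqrt{kR^{-d}}\big)\lesssim J .$$
By Markov's inequality, with probability at least $9/10$ the path avoids $O$ and $Y\le CJ$. On this event $h_y\ge h_xe^{-Y}\ge\kappa^{-1}e^{-CJ}$. The factor $\kappa^{-1}$ can be absorbed because $J\ge\log2$. ∎

**Proof of Lemma 3:** Let $\theta=e^{-CJ}$ be the bound in Lemma 2. Call $U\subset\Lambda^+$ *open* if some site $x$ satisfies $G_U(x,y)\ge\theta/2$ for more than half of the representatives $y$ in $\Lambda$. The empty set is open by Lemma 2, and $\Lambda^+$ is not. Add the sites of $\Lambda^+$ one at a time in the given order. At some stage an open initial segment $U$ is followed by a segment $U'=U\cup\{w\}$ that is not open.

Let $x$ witness that $U$ is open, and put
$$\tau=\frac{\theta^2}{4m^2|\Lambda^+|},\qquad F=\{u\in U:H_U(x,u)\ge\tau\}.$$
We claim that $|F|\ge k$. If not, Lemma 2 applies to $O=F\cup\{w\}$. At least four fifths of the representatives $y$ then satisfy $G_O(y,y')\ge\theta$ for more than half of the representatives $y'$. Choose such a $y$ that also has $G_U(x,y)\ge\theta/2$. Necessarily $y\notin U'$. For $u\in U'\setminus O=U\setminus F$, monotonicity and (8) give
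$$H_{U'}(y,u)\le H_U(y,u)\le\frac{m\,H_U(x,u)}{G_U(x,y)}\le\frac{2m\tau}{\theta}.$$
By (9), more than half of the representatives $y'$ satisfy
$$G_{U'}(y,y')\ge\theta-|\Lambda^+|\,\frac{2m\tau}{\theta}\,m=\frac\theta2 .$$
So $U'$ is open, a contradiction. This proves the claim.

Now let $u,v\in F$ with $u$ before $v$. All sites of $\Lambda^+\setminus U$ come after $v$. In (1), keep only the walks that step from $v$ into this set and remain there. By (8),
$$b_{vu}\ge\kappa^{-1}\sum_{z,y}|Q_{vz}|\,G_U(z,y)\,|Q_{yu}|\ge\frac{H_U(x,v)H_U(x,u)}{\kappa m}\ge\frac{\tau^2}{\kappa m}.$$
Since $m$ and $|\Lambda^+|$ are at most $e^{CJ}$, the lemma follows. ∎

**Proof of Theorem 2:** If $R\le cN$, there are $\gtrsim nR^{-d}$ cubes whose sets $\Lambda^+$ are disjoint and farther than $\kappa$ from the boundary cells. Apply Lemma 3 in each. Call a cube *complete* if $\tilde b_{vu}\ne0$ for all pairs $u,v$ among its $k$ sites with $u$ before $v$. By (6), an incomplete cube contributes at least $e^{-CJ}$ to (2). If more than half of the cubes were incomplete, we would have $KL(\tilde Q)\ge ne^{-C'J}$, because $J\ge\log(2R)$. Hence there is $c_1>0$ such that at least half are complete whenever $J\le c_1\rho$.

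Put $M'=\min(M,\rho^2)$ for $d\le3$ and $M'=M$ for $d\ge4$. For $R\le c_2M'$, let
$$k_R=c_3R^{d-2}\min(R,\rho^2),\qquad k=\lfloor k_R\rfloor .$$
Take $c_2$ and $c_3$ small. Then $R\le cN$, $k\le c_0R^{d-1}$, and the last two terms of $J$ are each at most $c_1\rho/3$. The same is true of $\log(2R)$. For $d\le3$ this follows from $R\le c_2\rho^2$. For $d\ge4$ it follows from $M\le\rho\min(N,\xi)\le\rho e^{\rho/a}$, on taking $a\ge6/c_1$.

Let $q_v\ge1$ be the number of nonzeros in row $v$ of $I-\tilde B$. In a complete cube, at least $k/2$ rows have $q_v\ge k/2$. Consequently
$$\#\{v:q_v\ge k_R/4\}\gtrsim nk_RR^{-d}.$$
This also holds trivially when $k_R<4$. In the range considered, $k_R$ at least doubles when $R$ doubles. Therefore
$$\sum_vq_v\gtrsim\sum_{R\le c_2M'}k_R\,\#\{v:q_v\ge k_R/4\}\gtrsim n\sum_{R\le c_2M'}R^{d-4}\min(R,\rho^2)^2 .$$
If $c_2M'\ge1$, the last sum is $\gtrsim\Psi$, because consecutive terms have bounded ratio and, for $d\le3$, the terms beyond $\rho^2$ decrease geometrically. Otherwise $\Psi\lesssim1$, and $\sum_vq_v\ge n$ suffices. ∎

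**Proof of Proposition 1:** Here $b_{vu}$ is the probability that simple random walk from $v$, killed on leaving the grid, first meets the predecessors of $v$ at $u$.

Consider a lattice square of side comparable to $t$ in the grid, parallel to the axes or to the diagonals, whose interior sites all come after $v$. Let $u$ precede $v$, with both in the middle third of one side. The probability of leaving the interior at $u$ is a nonnegative harmonic function of the starting point, and it is at least $1/4$ next to $u$. A chain of $O(\log t)$ applications of the discrete Harnack inequality (Delmotte, 1997) gives $b_{vu}\ge t^{-C}$, for $t$ above a fixed constant. By (6), omitting this coefficient costs at least $t^{-C'}$. If $t\le c\min(N,\varepsilon^{-c})$, then among any $\gtrsim n/t$ disjoint middle thirds of this kind, at least half retain all their coefficients. This gives $\gtrsim n/t$ of them, each with $\gtrsim t$ rows having $\gtrsim t$ nonzeros.

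For part 1, the rows or diagonals of the grid supply $\gtrsim n/t$ such middle thirds. Taking $t$ as large as allowed gives size $\gtrsim nt$.

For part 2, use the squares between the walls of spacing $\kappa R$. They supply $\gtrsim n/R^2$ disjoint middle thirds. After decreasing $c$, the same argument shows that half of them retain all their coefficients, for each $R$ between a constant and $c\min(N,\varepsilon^{-c})$. So $\gtrsim n/R$ rows have $\gtrsim R$ nonzeros. Sum over $R$ as in the proof of Theorem 2.

For part 3, let $v\in K_2\setminus K_4$, and let $u\in K_4$ be within distance $t$ of $v$. All predecessors of $v$ have two odd coordinates. There is a path of length $\lesssim t$ from $v$ to $u$ whose inner sites each have an even coordinate, so $b_{vu}\ge4^{-Ct}$. Take $t=c\min(N,\rho)$. By (6), at least half of these $\gtrsim n$ rows retain all $\gtrsim t^2$ such coefficients.

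In each part, if the range of $t$ or $R$ is bounded, the assertion follows because the size is at least $n$. ∎

**Proof of Theorem 3:** Let $v$ have $p=p_v$ parents, and let $\sigma_v^2$ be the variance of $Z_v$ given them. If $p\ge T-2$, the risk is infinite. Otherwise $X=\hat d_v/\sigma_v^2$ is distributed as $\chi^2_{T-p}/T$, independently of the estimated coefficients. The expected excess prediction variance due to those coefficients is $\sigma_v^2p/(T-p-1)$. By (2), row $v$ contributes to the risk
$$\log\frac{\sigma_v^2}{d_v}+E\Big(\frac1X+\log X-1\Big)+\frac{pT}{(T-p-1)(T-p-2)} .\tag{12}$$
The middle term is nonnegative, and it is at most $(p+2)/(T-p-2)$ by Jensen's inequality. When $p=0$ it is $\gtrsim E\min\{(X-1)^2,1\}\gtrsim1/T$. The last two terms together are thus always $\gtrsim(p+1)/T$, and they are $\lesssim(p+1)/T$ when $p\le T/2$. The sum of the first terms over $v$, which we denote by $\Delta$, is the minimum of $KL$ over triangular models with the given pattern.

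For part 2, if $\Delta>nT^{-1/2}$ then the claim follows from $\Psi_T\lesssim\log^2T$. Otherwise Theorem 2 with $\varepsilon=T^{-1/2}$ gives $\sum_v(p_v+1)\gtrsim n\Psi_T$, since halving $\rho$ changes $\Psi$ by a bounded factor. Now apply (12).

For part 1, use the algorithm with $\varepsilon=1/T$. By Theorem 1, $\Delta\le n/T^2$ and $\sum_v(p_v+1)\lesssim n\Psi_T$. Modify the pattern by keeping only the anchor for each knot in $K_\ell\setminus K_{2\ell}$ with $\ell>T^{3/5}$. For such a knot, (1) and (5) give $\sigma_v^2/d_v\lesssim\ell$. So $\Delta$ increases by
$$\lesssim n\sum_{\ell>T^{3/5}}\ell^{-d}\log\ell\lesssim n/T .$$
Every other knot has $\lesssim1+(r_\ell/\ell)^d\lesssim T^{9/10}\log^3T$ parents. Every site that is not a knot has $\lesssim(\log T)^C$ parents. Hence all $p_v\le T/2$ when $T\ge T_0$, and summing (12) completes the proof. ∎
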